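\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\SO}{\mathrm{SO}}

\title[Inverting two cryo-EM moments by cancellation]
{Inverting two cryo-EM moments by cancellation under a known non-uniform
distribution of viewing angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In single-particle cryo-electron microscopy (cryo-EM), a 3-D molecule must be
inferred from 2-D projections of randomly rotated copies. Sharon, Kileel, Khoo,
Landa and Singer proved that when the rotations follow a known, totally
non-uniform distribution, the first two moments of the images determine a
band-limited molecule, under explicit nondegeneracy conditions and by an
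efficient algorithm. Their proof rests on simultaneous diagonalization. We give
a shorter proof of the whole theorem, running time included, in which the
diagonalization is replaced by cancelling an injective matrix from a linear
system. The resulting algorithm needs only matrix products and Gaussian
elimination. We also show by hand that the conditions on the distribution are
generic at every band limit $L$, which the original paper checked by computer
for $L\le 100$.
\end{abstract}

\maketitle

\section{Introduction}

A single-particle cryo-electron microscopy (cryo-EM) experiment produces many
noisy tomographic images of one molecule, each in an orientation that is not
recorded. The method of moments, which goes back to Kam~\cite{kam}, makes no
attempt to find these orientations. It averages products of image coefficients
over the data set and solves the resulting polynomial equations for the volume.
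For uniformly distributed rotations, two moments leave the volume ambiguous.

Sharon, Kileel, Khoo, Landa and Singer~\cite{skkls} discovered that
non-uniformity removes the ambiguity. Their main theorem treats a known
distribution, and its nonlinear core is the following problem. An injective
matrix $X$ and a surjective matrix $Z$ are unknown, a square matrix $C$ and a
vector $\beta$ are known, and $X$ is to be recovered from
\begin{equation}\label{eq:core}
X\beta,\qquad XZ,\qquad XCZ .
\end{equation}
The solution in~\cite{skkls} adapts Jennrich's algorithm for tensor
decomposition~\cite{harshman} and has four stages. It diagonalizes
$C=QDQ^{-1}$. It uses product rules for the Moore--Penrose pseudo-inverse to
rewrite $(XCZ)(XZ)^\dagger$ as $(XQ)D(XQ)^\dagger$. It identifies eigenvectors
of this matrix with the columns of $XQ$, each up to an unknown scale. Lastly, it
determines the scales from $X\beta$.

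In this paper we start from $X\beta$, so that no ambiguity arises and none has
to be resolved. The linear system $(XZ)y=X\beta$ says that $Zy=\beta$, and so
$(XCZ)y=XC\beta$. Repeating this gives $XC^2\beta, XC^3\beta,\dots$, and hence
the values of $X$ on a basis.

The idea comes from linear systems theory. The matrix
$[\beta,C\beta,C^2\beta,\dots]$ is the Krylov, or controllability,
matrix~\cite{kalman}. Two of the hypotheses in~\cite{skkls} turn out to be
Gilbert's criterion for its invertibility~\cite{gilbert}, and $XZ$, $XCZ$ have
the form of the Hankel matrix and its shift in the realization method of Ho and
Kalman~\cite{hokalman}. We claim no novelty for this linear algebra, only for
its use on the moment equations.

Several other works prove recovery from moments in neighboring models. Without
tomographic projection, two moments suffice for non-uniform distributions over
cyclic groups~\cite{abbe}, over $\SO(2)$~\cite{drozatz} and over
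$\SO(3)$~\cite{bendory}. The last of these also solves a succession of linear
systems, but it relies on observing the harmonic degrees separately, whereas
projection mixes them. With projection, there are guarantees from two data sets,
one of them uniform~\cite{kileel}, and from three moments of a uniform data
set~\cite{balanov}. These results use different data, and we know of no earlier
proof of the present theorem besides the one in~\cite{skkls}.

\subsection{Our contribution}
We prove \cite[Theorem~1]{skkls} with its original hypotheses and complexity
bound. The cancellation above replaces all four stages of the spectral argument.
The back-substitution that finishes the proof is that of~\cite{skkls}. Our
algorithm computes no eigenvalues, so it is exact after finitely many arithmetic
operations, and it does not need $C$ to be diagonalizable. Separately, we replace
the computer verification in \cite[Lemma~2]{skkls} by explicit examples that work
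for all band limits.

\subsection{Organization}
Section~\ref{sec:mom} sets up the moment equations. Section~\ref{sec:unique}
proves the theorem and then the genericity of its conditions.
Section~\ref{sec:discussion} comments on the scope of the argument.

\section{Method of moments}\label{sec:mom}

This section recalls the model of~\cite{skkls}, as far as it is needed to state
the theorem.

\subsection{The volume, the distribution and the images}
Fix band limits $L\ge1$ and $P\ge 2L$. The Fourier transform of the volume is
expanded in spherical harmonics, and the density of the rotations in entries of
Wigner matrices:
\[
\widehat\phi(\kappa,\theta,\varphi)=\sum_{\ell=0}^{L}\sum_{m=-\ell}^{\ell}
\sum_{s=1}^{S(\ell)}A_{\ell,m,s}F_{\ell,s}(\kappa)Y_\ell^m(\theta,\varphi),
\qquad
\rho(R)=\sum_{p=0}^{P}\sum_{u,v=-p}^{p}B_{p,u,v}U^p_{u,v}(R),
\]
with $B_{0,0,0}=1$. The density is \emph{totally non-uniform} if it is not
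invariant under in-plane rotations. The unknowns form the
$S(\ell)\times(2\ell+1)$ complex matrices $(\cA_\ell)_{s,m}=A_{\ell,m,s}$.

In Fourier space, the clean image at rotation $R$ is the restriction of
$x\mapsto\widehat\phi(Rx)$ to the plane $x_3=0$. It is expanded in a basis
$f_{q,t}(\kappa)e^{iq\varphi}$, where $|q|\le L$ and $1\le t\le T(q)$, with the
same radial functions for $q$ and $-q$. Its vector of coefficients at
frequency $q$ is
\[
a^R_q=(-1)^q\sum_{\ell\in\Lambda(q)}\Gamma^q_\ell\,\cA_\ell\,U^\ell_{\bullet,q}(R),
\qquad
\Lambda(q):=\{\ell:\ |q|\le\ell\le L,\ \ \ell\equiv q \ (\mathrm{mod}\ 2)\}.
\]
Here $U^\ell_{\bullet,q}$ is column $q$ of $U^\ell$, and $\Gamma^q_\ell$ is the
known $T(q)\times S(\ell)$ matrix with entries
$(-1)^qY^q_\ell(\frac\pi2,0)\int_0^\infty F_{\ell,s}f_{q,t}\,\kappa\,d\kappa$.
Since $Y^{-q}_\ell(\frac\pi2,0)=(-1)^qY^q_\ell(\frac\pi2,0)$, we have
\begin{equation}\label{eq:sign}
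\Gamma^{-q}_\ell=(-1)^q\,\Gamma^q_\ell .
\end{equation}

\subsection{Low-order moments}
Averaging $a^R_q$ and $a^R_q(a^R_{q'})^T$ over $R\sim\rho$ gives
\begin{align}
m_1(q)&=\sum_{\ell\in\Lambda(q)}\Gamma^q_\ell\,\cA_\ell\,\beta^q_\ell,
\label{eq:m1}\\
m_2(q,q')&=\sum_{\ell\in\Lambda(q)}\ \sum_{\ell'\in\Lambda(q')}
\Gamma^q_\ell\,\cA_\ell\,\cB^{q,q'}_{\ell,\ell'}\,
\bigl(\Gamma^{q'}_{\ell'}\cA_{\ell'}\bigr)^T. \label{eq:m2}
\end{align}
The vectors $\beta^q_\ell$ and matrices $\cB^{q,q'}_{\ell,\ell'}$ depend on
$\rho$ alone. For $|m|\le\ell$ and $|m'|\le\ell'$, their entries are
\begin{equation}\label{eq:entries}
\begin{aligned}
(\beta^q_\ell)_m&=\frac{(-1)^m}{2\ell+1}B_{\ell,-m,-q},\\
(\cB^{q,q'}_{\ell,\ell'})_{m,m'}&=\sum_p\frac{(-1)^{m+m'}}{2p+1}
\langle \ell,m;\ell',m'|p,m+m'\rangle\,\langle \ell,q;\ell',q'|p,q+q'\rangle\,
B_{p,-m-m',-q-q'},
\end{aligned}
\end{equation}
where the brackets are Clebsch--Gordan coefficients and $p$ runs from
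$\max(|\ell-\ell'|,|m+m'|,|q+q'|)$ to $\ell+\ell'$. The theorem is a statement
about the polynomial system \eqref{eq:m1}--\eqref{eq:m2}. The explicit
entries~\eqref{eq:entries} play no part in its proof.

\section{Uniqueness Guarantees}\label{sec:unique}

We call a matrix \emph{injective} if it has full column rank and
\emph{surjective} if it has full row rank. If $M$ is injective, $N$ is
surjective and both are known, then Gaussian elimination recovers any matrix $W$
from $MWN$.

\subsection{Known, totally non-uniform \texorpdfstring{$\rho$}{distribution}}
Write $E_k:=\cB^{k,k}_{k,k}$ and $H_k:=\cB^{k,-k}_{k,k}$. In~\cite{skkls}, the
matrices $E_L,H_L,E_{L-1},H_{L-1}$ are called $B_1,B_2,B_3,B_4$.

\begin{theorem}[{\cite[Theorem~1]{skkls}}]\label{thm:main}
Let $\rho$ be known and totally non-uniform, with $P\ge2L$. Assume that:
\begin{enumerate}
\item[(i)] for $k\in\{L-1,L\}$, the matrices $E_k$ and $H_k$ are invertible, and
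the eigenvalues of $C_k:=E_kH_k^{-1}$ are distinct;
\item[(ii)] for $k\in\{L-1,L\}$ and an eigendecomposition $C_k=Q_kD_kQ_k^{-1}$,
every entry of $b_k:=Q_k^{-1}\beta^k_k$ is nonzero;
\item[(iii)] $\cB^{\ell,L}_{\ell,L}$ is surjective for every $\ell\le L-2$;
\item[(iv)] every $\cA_\ell$ is injective;
\item[(v)] $\Gamma^q_\ell$ is injective whenever $\ell\in\Lambda(q)$.
\end{enumerate}
Then the moments \eqref{eq:m1} and \eqref{eq:m2} determine $\{A_{\ell,m,s}\}$
uniquely, and it can be computed from them in $\cO(L^2T^3)$ arithmetic
operations, where $T:=\max_qT(q)$.
\end{theorem}

\begin{proof}
Fix $k\in\{L-1,L\}$ and drop the index $k$ from $H,C,Q,b,\beta$. The matrix
$X:=\Gamma^k_k\cA_k$ is injective by (iv) and (v), so $Z:=HX^T$ is surjective.
As $\Lambda(\pm k)=\{k\}$, equations \eqref{eq:sign}--\eqref{eq:m2} give
\[
m_1(k)=X\beta,\qquad (-1)^k\,m_2(k,-k)=XZ,\qquad m_2(k,k)=XCZ .
\]

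\emph{From any vector $Xu$ we can compute $XCu$.} Indeed, after cancelling $X$,
the linear system $(XZ)y=Xu$ reads $Zy=u$. So it has a solution, and every
solution satisfies $(XCZ)y=XCu$.

Starting at $X\beta$ and doing this $2k$ times, we obtain
$XK=\Gamma^k_k\cA_kK$, where
\begin{equation}\label{eq:krylov}
K:=[\,\beta,\ C\beta,\ \dots,\ C^{2k}\beta\,]=Q\,\operatorname{diag}(b)\,V
\end{equation}
and $V=(\lambda_i^{\,j})_{0\le i,j\le 2k}$ is the Vandermonde matrix of the
eigenvalues of $C$. The known matrix $K$ is invertible by (i) and (ii). Thus we
have found $\cA_L$ and $\cA_{L-1}$.

Now let $X=\Gamma^L_L\cA_L$. For $\ell=L-2,L-3,\dots,0$ in turn,
\[
m_2(\ell,L)=\Gamma^\ell_\ell\,\cA_\ell\,\bigl(\cB^{\ell,L}_{\ell,L}X^T\bigr)
+\sum_{\ell'\in\Lambda(\ell),\ \ell'>\ell}
\Gamma^\ell_{\ell'}\,\cA_{\ell'}\,\cB^{\ell,L}_{\ell',L}X^T .
\]
The sum is already known, $\Gamma^\ell_\ell$ is injective by (v), and
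$\cB^{\ell,L}_{\ell,L}X^T$ is surjective by (iii). This yields $\cA_\ell$.

The only property of the molecule we used is that $\Gamma^k_k\cA_k$ is
injective, or equivalently that $m_2(k,-k)$ has rank $2k+1$, for
$k\in\{L-1,L\}$. Any molecule with the same moments shares this property, and
therefore equals the output. Finally, we performed $\cO(L^2)$ matrix sums,
products and Gaussian eliminations. Each costs $\cO(T^3)$, because
$2\ell+1\le S(\ell)\le T$ by (iv) and (v).
\end{proof}

The algorithm forms $K$ directly from $C$ and $\beta$. The factorization
in~\eqref{eq:krylov} is there only because the hypotheses are phrased in terms of
eigenvalues. Consequently, the theorem remains true if (i) and (ii) are replaced
by the weaker requirement that $H$ and $K$ be invertible for $k\in\{L-1,L\}$.
This allows, for instance, a nilpotent shift $C$ with $\beta$ the first vector of
its Jordan chain, where there is no basis of eigenvectors to recover.

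\subsection{Genericity at every band limit}
Theorem~\ref{thm:main} is now proved, and we turn to how often it applies.
Condition (v) concerns only the radial bases, and (iv) is generic as soon as
$S(\ell)\ge2\ell+1$ for all $\ell$. For the conditions on $\rho$, the argument of
\cite[Lemma~2]{skkls} tests random points by computer for $L\le100$. The
matrix $K$ suggests a point that can be tested by hand: make $C$ a cyclic shift
and $\beta$ a coordinate vector.

\begin{lemma}\label{lem:generic}
For all $L\ge1$ and $P\ge 2L$, there is a nonzero polynomial $g$ in
$\{B_{p,u,v}\}_{p\ge1}$ such that \textup{(i)--(iii)} hold wherever $g\neq0$. In
particular, they hold for Lebesgue-almost every probability density of band
limit $P$.
\end{lemma}

\begin{proof}
By~\eqref{eq:krylov}, conditions (i) and (ii) for a given $k$ say that $\det E$,
$\det H$, $\det K$ and the discriminant of the characteristic polynomial of $C$
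are nonzero. These are polynomials in the $B_{p,u,v}$ after clearing powers of
$\det H$. Condition (iii) for a given $\ell$ asks for one nonzero maximal minor.
A product of nonzero polynomials is nonzero, so it is enough to give a separate
complex example for each $k$ and each $\ell$. In each example $B_{0,0,0}=1$, and
the coefficients not mentioned are zero.

We use two standard facts \cite[Section~8.5]{vmk}: for all admissible $m,m'$,
\[
\langle \ell,m;\ell',m'|\ell+\ell',m+m'\rangle>0,\qquad
\langle k,m;k,-m|0,0\rangle=\frac{(-1)^{k-m}}{\sqrt{2k+1}} .
\]
When $(q,q')=(\ell,\ell')$, the sum in~\eqref{eq:entries} has the single term
$p=\ell+\ell'$. By the first fact,
\begin{equation}\label{eq:hankel}
(\cB^{\ell,\ell'}_{\ell,\ell'})_{m,m'}\ \text{ is a nonzero constant times }\
B_{\ell+\ell',\,-m-m',\,-\ell-\ell'} .
\end{equation}

For (iii), take $B_{\ell+L,0,-\ell-L}=1$. By~\eqref{eq:hankel}, row $m$ of
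$\cB^{\ell,L}_{\ell,L}$ has exactly one nonzero entry, in column $-m$. Hence the
rows are independent.

For (i) and (ii) with $k=0$, we have $E=H=\beta=1$. For $k\ge1$, take
\[
B_{2k,-1,-2k}=B_{2k,2k,-2k}=B_{k,0,-k}=1,
\]
and index the coordinate vectors $e_{-k},\dots,e_k$ modulo $2k+1$. Then $\beta$
is a nonzero multiple of $e_0$. Only $B_{0,0,0}$ contributes to $H$, so by the
second fact $H_{m,m'}\ne0$ exactly when $m+m'=0$. By~\eqref{eq:hankel},
$E_{m,m'}\neq0$ exactly when $m+m'\in\{1,-2k\}$, that is, when
$m+m'\equiv1\pmod{2k+1}$. Therefore $Ce_m=c_me_{m+1}$ with every $c_m\ne0$. The
characteristic polynomial of $C$ is $z^{2k+1}-\prod_mc_m$, whose roots are
distinct. The columns of $K$ are nonzero multiples of $e_0,e_1,\dots,e_{2k}$, so
$K$ is invertible. This proves the first assertion.

Since $\overline{U^p_{u,v}}=(-1)^{u+v}U^p_{-u,-v}$, the span of the $U^p_{u,v}$
with $1\le p\le P$ has a basis of real-valued functions. In this basis, the
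functions $\rho-1$ with $\rho$ a density form a neighborhood of the origin in
real coordinate space. The real zeros of the nonzero polynomial $g$ have measure
zero there, which proves the second assertion.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

For a known, totally non-uniform distribution, the two moments have simple roles.
The first supplies the value of a top-degree block of the molecule on one vector,
and the second carries that value to a whole basis. Together,
Theorem~\ref{thm:main} and Lemma~\ref{lem:generic} give generic uniqueness
without computer assistance at every band limit, provided that $P\ge2L$, that
$S(\ell)\ge2\ell+1$ for all $\ell$, and that the radial bases satisfy (v).

Like the original theorem, these results concern exact moments. Krylov matrices
can be badly conditioned, and we do not claim that the new algorithm improves on
the spectral one for noisy data. The argument also does not reach unknown or
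in-plane uniform distributions, which are studied numerically in~\cite{skkls}. In
the first case $K$ is unknown, and in the second $\beta^k_k$ and $E_k$ vanish for
$k\ge1$.

\end{document}
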